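\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Od}{\mathrm{O}(d)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sampling Principal Components using Jacobi Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian and differentially private versions of principal component analysis replace the eigenvectors of a real symmetric $d\times d$ matrix $A$ by a random orthonormal basis $Q$, with density proportional to $\exp\tr(BQ^\top AQ)$. The diagonal matrix $B$ holds weights that order the components. The usual way to draw $Q$ is a Gibbs sampler that rotates two columns at a time.

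Each rotation is a one-dimensional problem and can be solved exactly. The target, however, lives on a non-convex set of dimension $\binom d2$. Polynomial-time samplers are known for its complex analogue, but they rely on a log-concavity that fails over the reals.

We prove that for equally spaced weights, i.e., for Brockett's cost function, the Gibbs sampler with a suitable choice of pairs has relaxation time at most $\frac43d^2$ for \emph{every} $A$. The bound involves neither temperature nor eigengaps, and its order is optimal. The proof covers an explicit open set of weights, though not all weights. We obtain a sampler whose cost is polynomial in $d$ and $\log\|A\|$. We also obtain an efficient $\epsilon$-differentially private algorithm that releases one basis whose first $k$ vectors are near-optimal for all $k$ at once.
\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes a symmetric matrix $A\in\R^{d\times d}$ by an ordered orthonormal basis $Q=[q_1\cdots q_d]$. For any weights $b_1>\dots>b_d$, this basis maximizes
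\[
F(Q)=\sum_{i=1}^d b_i\,q_i^\top Aq_i=\tr(BQ^\top AQ),\qquad B=\diag(b).
\]
The standard choice, going back to Brockett \cite{Bro91}, is to space the weights equally. In many applications one needs a sample from
\begin{equation}\label{eq:mu}
\mu(dQ)\ \propto\ e^{F(Q)}\,dQ
\end{equation}
in place of the maximizer, where $dQ$ is Haar measure on the orthogonal group $\Od$. There are two main reasons:\\
{\em (a) Inference:} If $QBQ^\top$ is observed in Gaussian noise and $Q$ has a uniform prior, then the posterior has the form \eqref{eq:mu}. The same family is used to model the eigenvectors of covariance matrices \cite{Hof09b}.\\
{\em (b) Privacy:} If $A$ is the second moment matrix of sensitive data, then \eqref{eq:mu} is the exponential mechanism \cite{MT07} for the score $F$.

The law $\mu$ is called the generalized Bingham distribution, or the orthogonal Harish-Chandra--Itzykson--Zuber distribution. In practice it is sampled by {\bf random Jacobi rotations:} hold all but two columns fixed, redraw those two from their conditional law, and repeat \cite{Hof09a,Hof09b}. A step requires only one random angle.

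To our knowledge, no polynomial bound on the number of steps is known for general $A$, for any choice of distinct weights, and no other polynomial-time sampler is known either. Leake, McSwiggen and Vishnoi \cite{LMV21} record efficient sampling over the orthogonal group as an open problem, and solve the analogous problem over the unitary group. In this paper we {\bf settle the real problem for Brockett's weights, for every matrix $A$ and hence at every temperature.} The same proof handles any weights that form an equilibrium of logarithmically repelling charges in a strictly convex potential. We do not settle the problem for arbitrary weights.

{\em Private PCA} is a setting in which the weights are ours to choose. Existing near-optimal algorithms fix the target rank $k$ in advance, although in practice $k$ is often chosen after looking at the data \cite{CSS12}. We show that with equally spaced weights {\bf a single sample is near-optimal for every rank}.\\
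{\bf Notations}: Throughout, $d\ge2$ and $a_1\ge\dots\ge a_d$ are the eigenvalues of $A$. We write $M=Q^\top AQ$, $\osc F=\max F-\min F$ and $k_*=\min(k,d-k)$. For functions on $\Od$, the symbols $\E$, $\Var$, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\mu)$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A function is {\em even} if it is unchanged when any column of $Q$ is negated. For $i\ne j$, let $\Omega_{ij}=e_je_i^\top-e_ie_j^\top$ and
\[
X_{ij}f(Q)=\frac{d}{d\theta}f(Qe^{\theta\Omega_{ij}})\Big|_{\theta=0}.
\]
Thus $X_{ij}q_i=q_j$, $X_{ij}q_j=-q_i$, and the other columns do not move. $\Pi_{ij}$ denotes conditional expectation under $\mu$ given all columns except $q_i$ and $q_j$.

\section{Our Results}\label{sec:results}
We first describe the sampler and its guarantees, and then turn to private PCA. We count operations in exact real arithmetic and, as in \cite{LMV21}, take an eigendecomposition of $A$ as given.

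\subsection*{Basis Sampling via Jacobi Rotations}
Our only assumption concerns the weights.

\begin{definition}\label{def:conf}
For $b_1>\dots>b_d$, let
\[
v_i=\sum_{k\ne i}\frac1{b_i-b_k},\qquad s_{ij}=\frac{(b_i-b_j)(v_i-v_j)}2 .
\]
We call $b$ {\em confined} if $v_1>\dots>v_d$, i.e., if $s_{ij}>0$ for all $i\neq j$. In that case we set $w_{ij}=\max(1,1/s_{ij})$ and $W=\sum_{i<j}w_{ij}$.
\end{definition}

This is an open condition, and $s_{ij}$ is unchanged by shifting or scaling $b$. Any critical point of $\sum_iV(b_i)-\sum_{i<j}\log(b_i-b_j)$ with $V$ smooth and strictly convex is confined, because there $v_i=V'(b_i)$. Examples are the zeros of the Hermite, Laguerre and Jacobi polynomials \cite[Section 6.7]{Sze75}. Equally spaced weights are confined as well, and satisfy (see Lemma~\ref{lem:equal})
\begin{equation}\label{eq:equal}
s_{ij}\ge\frac{2(j-i)^2}{d},\qquad W\le\frac43d^2 .
\end{equation}

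\begin{algorithm}[t]
\caption{{\bf JacobiSample:} Gibbs sampling by rotations of column pairs}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $A$, confined $b$, a bound $\Lambda\ge(a_1-a_d)(b_1-b_d)$, accuracy $\xi\in(0,1]$, steps $T$
\STATE Set $r=\xi/(8d^2(1+\Lambda))$. Draw independent copies $R_0,R_1$ of $R=(I+K)(I-K)^{-1}$, where $K$ is antisymmetric with independent entries $K_{ij}$, $i<j$, uniform on $[-r,r]$
\STATE $Q\leftarrow UR_0$, where $U\in\Od$ satisfies $U^\top AU=\diag(a_1,\dots,a_d)$
\FOR{$t=1,\dots,T$}
\STATE Choose $i<j$ with probability $w_{ij}/W$
\STATE Draw $\theta\in[0,\pi)$ with density $\propto\exp\big\{(b_i-b_j)\big(\tfrac12(M_{ii}-M_{jj})\cos2\theta+M_{ij}\sin2\theta\big)\big\}$
\STATE $Q\leftarrow Qe^{\theta\Omega_{ij}}$; multiply $q_i$ and $q_j$ by independent uniform signs
\ENDFOR
\STATE Return $QR_1$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the sampler. We note two of its properties. a) Up to a constant, the exponent in step 6 is $F(Qe^{\theta\Omega_{ij}})$. So steps 6 and 7 draw $(q_i,q_j)$ from its exact conditional law, and their transition operator is $\Pi_{ij}$. b) The angle $2\theta$ has a von Mises law, which can be drawn in $O(1)$ expected operations for any concentration \cite{BF79}. Updating $Q$ and $M$ then takes $O(d)$ operations.

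Our main result bounds the variance of any function by its variances along single rotations.

\begin{theorem}\label{thm:main}
Let $b$ be confined and let $A$ be any real symmetric matrix. Then every $g\in L^2(\mu)$ satisfies
\begin{equation}\label{eq:es}
\Var g\le\sum_{i<j}w_{ij}\,\|g-\Pi_{ij}g\|^2,
\end{equation}
and every smooth even $g$ satisfies
\begin{equation}\label{eq:poinc}
\Var g\le\sum_{i<j}\frac{\|X_{ij}g\|^2}{4s_{ij}} .
\end{equation}
When $A=0$, equality holds in \eqref{eq:poinc} for a nonconstant $g$.
\end{theorem}

Inequality \eqref{eq:es} says that the chain in Algorithm~\ref{alg} has relaxation time (inverse spectral gap) at most $W$. For equally spaced weights this is at most $\frac43d^2$. No distribution over pairs achieves less than $\binom d2$ for all $A$ (Lemma~\ref{lem:lower}). If pairs are chosen uniformly, then \eqref{eq:equal} gives $w_{ij}\le d/2$, and the relaxation time is at most $d^3/4$.

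Inequality \eqref{eq:poinc} is a Poincar\'e inequality whose worst case over $A$ is the uniform distribution. Together with \eqref{eq:equal}, it shows that Langevin diffusion for Brockett's cost, on bases modulo signs and with the $X_{ij}$ orthonormal, has spectral gap at least $8/d$ for every $A$.

\begin{theorem}\label{thm:sample}
Let $b$ be confined and let $\ell=d^2\log(d(2+\Lambda)/\xi)$. There is a universal constant $C$ such that the output of Algorithm~\ref{alg} satisfies the following.
\begin{itemize}
\item[(a)] If $T\ge CW\ell$, its law is within $\xi$ of $\mu$ in total variation.
\item[(b)] If $T\ge W(\osc F+C\ell)$, its density with respect to $\mu$ lies in $[e^{-\xi},e^{\xi}]$ everywhere.
\end{itemize}
The algorithm uses $O(d^3+dT)$ operations in expectation.
\end{theorem}

For equally spaced weights, part (a) costs $O(d^5\log(d(2+\Lambda)/\xi))$ operations. When $A$ is diagonal, transposing $Q$ exchanges the roles of $A$ and $B$. It is therefore enough that {\em either} of the two spectra is confined.

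\subsection*{Private PCA via Jacobi Rotations}
Given points $x_1,\dots,x_n$ in the unit ball of $\R^d$, let $A=\sum_tx_tx_t^\top$. An algorithm is $\epsilon$-differentially private if replacing one point changes the probability of any event by a factor of at most $e^\epsilon$. The error of a basis at rank $k$ is the variance that its first $k$ vectors miss,
\[
\Delta_k(Q)=\sum_{i\le k}a_i-\sum_{i\le k}q_i^\top Aq_i\ \ge0 .
\]

\begin{theorem}\label{thm:dp}
For $\epsilon\in(0,1]$ there is an $\epsilon$-differentially private algorithm that uses $O(nd^3+d^5\log(dn/\epsilon))$ expected operations and returns $Q\in\Od$ such that, on every dataset,
\[
\E\ \max_{1\le k<d}\ \frac{\Delta_k(Q)}{\min(k,d-k)}\ \le\ \frac{70\,d\,(1+\log d)}{\epsilon}.
\]
Here the expectation is over the output.
\end{theorem}

An error of order $k_*d/\epsilon$ is unavoidable even for one prescribed $k\le d/2$ (Appendix~\ref{app:dp}). Serving all these ranks together thus costs at most a factor $O(\log d)$. The algorithm of \cite{LMV21} has error about $kd/\epsilon$, but it serves one $k$ and returns a complex subspace. Deflation methods \cite{KT13,ADKMV19} return ordered real vectors. However, they divide the privacy budget among the vectors, and their error bounds grow at least quadratically in $k$.

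\section{Related Work}
{\bf Sampling by rotations}: Hoff \cite{Hof09a,Hof09b} introduced Gibbs samplers for Bingham-type laws, including the two-column update used here. Chaudhuri, Sarwate and Sinha \cite{CSS12} used Hoff's method for private PCA, with privacy conditional on its convergence. For $A=0$ the chain is essentially Kac's walk, whose spectral gap is known exactly \cite{Mas03,CCL03}. Those computations use symmetries that a general $A$ destroys.

\noindent{\bf Other samplers}: For $B$ of rank one, polynomial-time samplers appear in \cite{KT13,GLLR21}. Yun and Dudeja \cite{YD25} give an asymptotically exact sampler when $B$ is a projection of fixed rank and the spectrum of $A$ has a gap and a limit. Over the complex numbers, \cite{LMV21} handles all $A$ and $B$, with refinements and applications in \cite{MV22,MWKTV22}. Their method passes to the eigenvalues of the leading principal submatrices, which have a log-linear density on a polytope. Over the reals that density has inverse square root singularities on the boundary, so it is not log-concave.

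\noindent{\bf Langevin dynamics}: The Bakry--\'Emery criterion \cite{BE85} applies to $\mu$ at high temperature, when $(a_1-a_d)(b_1-b_d)$ is at most a small multiple of $d$. Landscape arguments \cite{LE23,CCILPP26} treat non-convex potentials on manifolds at sufficiently low temperature. They need quantitative nondegeneracy of the critical points, which here means eigengaps. Theorem~\ref{thm:main} needs neither condition.

\noindent{\bf Techniques}: We expand $\|Lf\|^2$ for a diffusion operator $L$ and conclude by duality, as in H\"ormander's $L^2$ method \cite{Hor65}. Controlling the diagonal terms by one-dimensional spectral gaps follows Helffer and Ledoux; see \cite{Led01}. Grouping the cross terms into triples follows Caputo's treatment of Kac's walk \cite{Cap08}. The vector $v$ is the drift of Dyson's Brownian motion \cite{Dys62}. Its role resembles that of mean curvature in Poincar\'e inequalities on convex hypersurfaces \cite{KM18}. Adding a small perturbation to turn total variation bounds into pointwise bounds is an idea used in \cite{MV22}. The new ingredient is Lemma~\ref{lem:three}, which removes $A$ from the cross terms.

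\section{Variance Inequality}\label{sec:var}
In this section we prove Theorem~\ref{thm:main}. Haar measure is invariant under each rotation, so for smooth $f$,
\begin{equation}\label{eq:ibp}
\E[f\,X_{ij}F]=-\E[X_{ij}f],\qquad\text{where}\quad X_{ij}F=2(b_i-b_j)M_{ij}.
\end{equation}
The adjoint of $X_{ij}$ in $L^2(\mu)$ is therefore $X_{ij}^*=-X_{ij}-(X_{ij}F)$. Define
\[
D_{ij}=X_{ij}^*X_{ij},\qquad c_{ij}=\frac1{(b_i-b_j)^2},\qquad L=\sum_{i<j}c_{ij}D_{ij}.
\]

At a high level, we show that the terms $c_{ij}D_{ij}f$ cannot cancel each other by much. The obstacle is the Hessian of $F$, which is indefinite and grows with $A$. However, each mixed second derivative of $F$ is a multiple of a {\em first} derivative of $F$, with a ratio that depends only on $b$. One more integration by parts then {\bf eliminates $A$.} This gives the following bound, for which $b$ need not be confined.

\begin{theorem}\label{thm:bochner}
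For all $b_1>\dots>b_d$, all symmetric $A$ and all smooth $f$,
\[
\|Lf\|^2\ge\sum_{i<j}c_{ij}^2\Big(\|D_{ij}f\|^2-4(1-s_{ij})\|X_{ij}f\|^2\Big).
\]
\end{theorem}

We also need a bound for a single rotation. See Appendix~\ref{app:prelim} for its proof.

\begin{lemma}\label{lem:circle}
Every smooth even $f$ satisfies $\|D_{ij}f\|^2\ge4\|X_{ij}f\|^2$.
\end{lemma}

These two statements imply the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be smooth and even. By Lemma~\ref{lem:circle}, the bracket in Theorem~\ref{thm:bochner} is at least $\min(1,s_{ij})\|D_{ij}f\|^2$, and also at least $4s_{ij}\|X_{ij}f\|^2$. Hence
\begin{equation}\label{eq:two}
\|Lf\|^2\ge\sum_{i<j}\frac{c_{ij}^2}{w_{ij}}\|D_{ij}f\|^2,\qquad
\|Lf\|^2\ge\sum_{i<j}4s_{ij}c_{ij}^2\|X_{ij}f\|^2 .
\end{equation}

Now let $g$ be smooth and even, with $\E g=0$. The operator $L$ is elliptic and self-adjoint, and commutes with sign changes of columns. The quotient of $\Od$ by sign changes is compact and connected. So there is a smooth even $f$ with $Lf=g$. Since $X_{ij}\Pi_{ij}g=0$, we have $\ip{\Pi_{ij}g}{D_{ij}f}=0$. By Cauchy--Schwarz and the first bound in \eqref{eq:two},
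\[
\|g\|^2=\ip g{Lf}=\sum_{i<j}c_{ij}\ip{g-\Pi_{ij}g}{D_{ij}f}
\le\Big(\sum_{i<j}w_{ij}\|g-\Pi_{ij}g\|^2\Big)^{1/2}\|g\| .
\]
This is \eqref{eq:es}, and by density it extends to all even $g\in L^2(\mu)$. Writing instead $\|g\|^2=\sum_{i<j}c_{ij}\ip{X_{ij}g}{X_{ij}f}$ and using the second bound in \eqref{eq:two} gives \eqref{eq:poinc}.

A general $g$ is an orthogonal sum of $2^d$ components, each of which has a fixed parity in every column. Each $\Pi_{ij}$ commutes with sign changes, so both sides of \eqref{eq:es} add over components. A component that is odd in column $i$ is annihilated by $\Pi_{ij}$ for every $j\ne i$. It therefore satisfies \eqref{eq:es}, because $w_{ij}\ge1$.

Finally, let $A=0$. Take a symmetric $G$ that is not a multiple of $I$, and put $N=Q^\top GQ$ and $g=\sum_iv_iN_{ii}$. This function is nonconstant, and $\E g=0$ because $\sum_iv_i=0$. We have $D_{ij}g=-X_{ij}^2g=2(v_i-v_j)(N_{ii}-N_{jj})$, so
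\[
\sum_{i<j}\frac{D_{ij}g}{4s_{ij}}=\sum_{i<j}\frac{N_{ii}-N_{jj}}{b_i-b_j}=g .
\]
Taking the inner product with $g$ gives equality in \eqref{eq:poinc}.
\end{proof}

It remains to prove Theorem~\ref{thm:bochner}. The main computation involves only three columns, and we present it first.

\subsection{Three-Column Case}
Fix distinct indices $i,j,k$ and a smooth $f$. Abbreviate
\[
(X_1,X_2,X_3)=(X_{ij},X_{jk},X_{ki}),\qquad(\beta_1,\beta_2,\beta_3)=(b_i-b_j,\ b_j-b_k,\ b_k-b_i).
\]
For $m=1,2,3$, let $D_m=X_m^*X_m$, $c_m=\beta_m^{-2}$, $f_m=X_mf$ and $F_m=X_mF$. Below, $\sum_{\rm cyc}$ runs over the three cyclic shifts of $(1,2,3)$.

\begin{lemma}\label{lem:three}
$\displaystyle\sum_{\rm cyc}c_1c_2\ip{D_1f}{D_2f}\ \ge\ \sum_{\rm cyc}\frac{c_3}{\beta_1\beta_2}\|f_3\|^2 .$
\end{lemma}

\begin{proof}
We use three identities and their cyclic shifts:
\begin{equation}\label{eq:ids}
\beta_1+\beta_2+\beta_3=0,\qquad X_1X_2-X_2X_1=X_3,\qquad X_2F_1=\frac{\beta_1}{\beta_3}F_3 .
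\end{equation}
For the second, both sides send $(q_i,q_j,q_k)$ to $(-q_k,0,q_i)$ and annihilate the other columns. For the third, $X_2F_1=2\beta_1X_{jk}(q_i^\top Aq_j)=2\beta_1M_{ik}$, while $F_3=2\beta_3M_{ik}$.

The second identity gives $X_2X_1^*=X_1^*X_2+X_3-(X_2F_1)$. Therefore
\begin{align}
\ip{D_1f}{D_2f}=\ip{X_2X_1^*f_1}{f_2}
&=\E\Big[(X_1f_2)(X_2f_1)+f_2X_3f_1-\frac{\beta_1}{\beta_3}F_3f_1f_2\Big]\nonumber\\
&\stackrel{\zeta_1}{=}\E\Big[(X_1f_2)(X_2f_1)+f_2X_3f_1+\frac{\beta_1}{\beta_3}X_3(f_1f_2)\Big]\nonumber\\
&\stackrel{\zeta_2}{=}\E\Big[(X_1f_2)(X_2f_1)-\frac{\beta_2}{\beta_3}f_2X_3f_1+\frac{\beta_1}{\beta_3}f_1X_3f_2\Big],\label{eq:cross}
\end{align}
where $\zeta_1$ is \eqref{eq:ibp} and $\zeta_2$ uses $\beta_1+\beta_3=-\beta_2$. The integrand no longer contains $A$.

Multiply \eqref{eq:cross} by $c_1c_2$ and sum over cyclic shifts. This produces nine terms. Put $\phi=X_1f_2$ and $\psi=X_2f_1$, so that $\phi-\psi=f_3$. Exactly three of the nine terms contain $\phi$ or $\psi$, namely
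\[
c_1c_2\,\phi\psi-c_2c_3\frac{\beta_3}{\beta_1}f_3\phi+c_3c_1\frac{\beta_3}{\beta_2}f_3\psi
=c_1c_2\big(\phi\psi+xf_3\phi-yf_3\psi\big),
\]
where $x=-\beta_1/\beta_3$ and $y=-\beta_2/\beta_3$. Since $x+y=1$,
\[
\phi\psi+xf_3\phi-yf_3\psi=x\phi^2+y\psi^2=(x\phi+y\psi)^2+xy\,f_3^2\ \ge\ xy\,f_3^2 .
\]
Moreover $c_1c_2xy=c_3/(\beta_1\beta_2)$. The other six terms are the two cyclic shifts of these three. Adding the three bounds proves the lemma.
\end{proof}

\subsection{$d$-Column Case}
\begin{proof}[Proof of Theorem~\ref{thm:bochner}]
Expand $\|Lf\|^2$. The diagonal terms give $\sum_{i<j}c_{ij}^2\|D_{ij}f\|^2$. The cross terms are of two kinds.

If $\{i,j\}$ and $\{k,l\}$ are disjoint, then $X_{ij}$ and $X_{kl}$ commute, and $X_{kl}X_{ij}F=0$. Hence $X_{kl}$ commutes with $X_{ij}^*$, and $\ip{D_{ij}f}{D_{kl}f}=\|X_{ij}X_{kl}f\|^2\ge0$.

Two distinct pairs that share an index lie in a unique triple. The cross terms of a triple add up to twice the left side of Lemma~\ref{lem:three}. Apply that lemma to every triple, and collect the coefficient of $\|X_{ij}f\|^2$. It equals
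\begin{equation}\label{eq:coef}
-2c_{ij}\sum_{k\ne i,j}\frac1{(b_i-b_k)(b_j-b_k)} .
\end{equation}
By Definition~\ref{def:conf},
\[
v_i-v_j=\frac2{b_i-b_j}-(b_i-b_j)\sum_{k\ne i,j}\frac1{(b_i-b_k)(b_j-b_k)} .
\]
So the sum in \eqref{eq:coef} is $2c_{ij}(1-s_{ij})$, and the coefficient is $-4c_{ij}^2(1-s_{ij})$.
\end{proof}

\section{Basis Sampling}
We now prove Theorem~\ref{thm:sample}. The small rotation $R_0$ gives the starting point a bounded density. The small rotation $R_1$ turns closeness in $L^2$ into pointwise closeness. Both uses rest on the following lemma, proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:small}
The matrix $R$ in step 2 has a density $\rho$ with respect to Haar probability measure, and $\rho\le\Gamma:=e\,(3/r)^{d^2}$. Moreover, $|F(QR)-F(Q)|\le\xi/2$ for every $Q$ and every value of $R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
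Let $p$ be the Haar density of $\mu$. Then $p\ge e^{F-\max F}$. Let $h_t$ be the density of the $t$-th iterate with respect to $\mu$. As $U$ maximizes $F$, Lemma~\ref{lem:small} gives $p\ge e^{-1/2}$ on the support of $h_0$. Hence $h_0\le2\Gamma$ and $\|h_0-1\|^2\le2\Gamma$.

The transition operator $P=W^{-1}\sum_{i<j}w_{ij}\Pi_{ij}$ is self-adjoint and positive semidefinite. By \eqref{eq:es}, $\ip g{(I-P)g}\ge\Var g/W$ for all $g$. Since $h_t=Ph_{t-1}$,
\begin{equation}\label{eq:decay}
\|h_T-1\|\le e^{-T/W}\sqrt{2\Gamma},\qquad\text{and}\qquad\log\Gamma=O(\ell).
\end{equation}

If $Q\sim\mu$, then $QR$ has Haar density $\bar p(Q)=\int\rho(Y^{-1}Q)\,\mu(dY)$. By Lemma~\ref{lem:small}, $e^{-\xi/2}\le\bar p/p\le e^{\xi/2}$. In particular, $\bar p$ and $p$ are within $\xi/2$ in total variation. Under the hypothesis of (a), \eqref{eq:decay} puts the $T$-th iterate within $\xi/2$ of $\mu$. Multiplying by $R_1$ does not increase this distance, which proves (a).

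The output has Haar density $\hat p(Q)=\int\rho(Y^{-1}Q)h_T(Y)\,\mu(dY)$. Thus $|\hat p-\bar p|\le\Gamma\|h_T-1\|$ everywhere. Also $p\ge e^{-\osc F}$. Under the hypothesis of (b), \eqref{eq:decay} gives $|\hat p-\bar p|\le\xi p/8$. Hence
\[
e^{-\xi}\le e^{-\xi/2}-\xi/8\le\hat p/p\le e^{\xi/2}+\xi/8\le e^\xi .
\]
Finally, each iteration costs $O(d)$ expected operations, and the remaining steps cost $O(d^3)$.
\end{proof}

\section{Private PCA}
In this section $b_i=\beta(d-i)$ with $\beta=\epsilon/(4d)$, and $H=1+\log d$. The usual utility bound for the exponential mechanism controls only $\max F-F=\beta\sum_k\Delta_k$, which says little about small $k$. We bound the mean and the variance of each $\Delta_k$ separately, the latter by Theorem~\ref{thm:main}. See Appendix~\ref{app:dp} for the proofs.

\begin{lemma}\label{lem:mean}
Under $\mu$, $\ \E\Delta_k\le3k_*H/\beta$.
\end{lemma}

\begin{lemma}\label{lem:variance}
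Under $\mu$, $\ \Var\Delta_k\le8(H+4k_*)/\beta^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
We have $F(Q)=\sum_tx_t^\top QBQ^\top x_t$, and each summand lies in $[0,\epsilon/4]$. So $\osc F\le\epsilon n/4$, and we may take $\Lambda=\epsilon n/4$. Run Algorithm~\ref{alg} with $\xi=\epsilon/4$ and $T=\lceil W(\epsilon n/4+C\ell)\rceil$. The operation count follows from \eqref{eq:equal}.

\noindent{\bf Privacy}: Replacing one point changes $F$ by at most $\epsilon/4$. It therefore changes the density of $\mu$ by a factor of at most $e^{\epsilon/2}$. By Theorem~\ref{thm:sample}(b), the density of the output changes by a factor of at most $e^{\epsilon/2+2\xi}=e^\epsilon$.

\noindent{\bf Utility}: We have $\sum_k k_*^{-2}\le\pi^2/3$ and $\sum_k k_*^{-1}\le2H$. By the two lemmas, under $\mu$,
\[
\E\max_k\frac{\Delta_k}{k_*}\le\max_k\frac{\E\Delta_k}{k_*}+\Big(\sum_k\frac{\Var\Delta_k}{k_*^2}\Big)^{1/2}
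\le\frac{3H+\sqrt{91H}}\beta\le\frac{52\,dH}\epsilon .
\]
The maximum is nonnegative, so passing from $\mu$ to the output multiplies its mean by at most $e^{1/4}$. The claim follows because $52e^{1/4}<70$.
\end{proof}

\section{Summary and Discussion}
We showed that random Jacobi rotations sample the Gibbs measure of Brockett's cost in polynomial time for every real symmetric matrix. We close with three remarks.
\begin{itemize}
\item The analysis never examines the critical points of $F$. The matrix $A$ enters only through the laws of single angles, and these have a spectral gap that is uniform in their concentration.
\item Our bound on the relaxation time has the optimal order. The bound of roughly $d^4$ rotations in Theorem~\ref{thm:sample} pays a further factor of $d^2$ for the starting point, and we do not know whether that factor is needed.
\item {\bf Arbitrary weights}: The problem remains open when neither spectrum is confined, as happens when both are tightly clustered. Theorem~\ref{thm:bochner} does reduce that case to a Poincar\'e inequality. Let $\lambda$ be the spectral gap of $L$ on even functions, and let $\tau=\max_{i<j}4c_{ij}(1-s_{ij})_+$, which does not depend on $A$. For even $f$,
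\[
\sum_{i<j}c_{ij}^2\|D_{ij}f\|^2\le\|Lf\|^2+\tau\ip f{Lf}\le(1+\tau/\lambda)\|Lf\|^2 .
\]
The proof of Theorem~\ref{thm:main} then gives \eqref{eq:es} with $w_{ij}=1+\tau/\lambda$. We have no polynomial lower bound on $\lambda$ in this generality.
\end{itemize}

\appendix
\section{Preliminaries}\label{app:prelim}
We need two elementary facts about the von Mises law, for which we claim no novelty.

\begin{lemma}\label{lem:vm}
Let $\kappa\ge0$, and let $\nu$ be the law on $\R/2\pi\mathbb Z$ with density proportional to $e^{\kappa\cos\phi}$. Then:
\begin{itemize}
\item[(a)] every nonzero eigenvalue of $u\mapsto-u''+\kappa\sin\phi\,u'$ on $L^2(\nu)$ is at least $1$;
\item[(b)] $\Var_\nu(\kappa\cos\phi)\le8$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The operator is self-adjoint and elliptic. Let $u=\sum_nu_ne^{\mathrm in\phi}$ be a real nonconstant eigenfunction, with eigenvalue $\lambda$. It is smooth. With $z_n=nu_n$, the eigenvalue equation reads
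\[
\lambda u_n=n^2u_n+\tfrac\kappa2(z_{n-1}-z_{n+1}).
\]
Multiply by $\bar z_n$, sum over $n\ge1$ and take real parts. The terms containing $\kappa$ telescope to zero, because $z_0=0$. This leaves $\lambda\sum_{n\ge1}n|u_n|^2=\sum_{n\ge1}n^3|u_n|^2$. Both sums are positive, so $\lambda\ge1$.

(b) Let $y=\kappa(1-\cos\phi)=2\kappa\sin^2(\phi/2)$ and $J(\kappa)=\int_{-\pi}^\pi e^{-2\kappa\sin^2(\phi/2)}d\phi$. For $|\phi|\le\pi$ we have $\sin^2(\phi/2)\ge2\sin^2(\phi/4)$. Hence
\[
J(\kappa/2)\le\int_{-\pi}^{\pi}e^{-2\kappa\sin^2(\phi/4)}d\phi\le2J(\kappa),
\]
which says that $\E_\nu e^{y/2}\le2$. Since $y\ge0$, we have $e^{y/2}\ge1+y^2/8$, and so $\E_\nu y^2\le8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
Fix $Q$, and let $u(\theta)=f(Qe^{\theta\Omega_{ij}})$ and $V(\theta)=F(Qe^{\theta\Omega_{ij}})$. The function $u$ is $\pi$-periodic because $f$ is even. Also $V=\text{const}+\kappa\cos(2\theta-\phi_0)$ for some $\kappa\ge0$ and $\phi_0$. On this circle, $X_{ij}f=u'$ and $D_{ij}f=-u''-V'u'$. In the variable $\phi=2\theta-\phi_0$, the latter operator is four times the one in Lemma~\ref{lem:vm}(a). Expanding $u$ in its eigenfunctions gives
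\[
\int_0^\pi(u''+V'u')^2e^V\,d\theta\ge4\int_0^\pi(u')^2e^V\,d\theta .
\]
Now integrate over Haar-distributed $Q$ and use right invariance.
\end{proof}

\begin{lemma}\label{lem:equal}
Equally spaced weights are confined and satisfy \eqref{eq:equal}. Moreover, $s_{ij}\ge(j-i)/(2k_*)$ whenever $i\le k<j$.
\end{lemma}

\begin{proof}
We may take $b_i=d-i$. Then $v_i=\sum_{l=1}^{d-i}1/l-\sum_{l=1}^{i-1}1/l$, so
\[
v_k-v_{k+1}=\frac1k+\frac1{d-k}\ge\max\Big(\frac4d,\frac1{k_*}\Big).
\]
Both bounds on $s_{ij}$ follow. Finally, $W\le\sum_{i<j}\big(1+\frac d{2(j-i)^2}\big)\le\big(\frac12+\frac{\pi^2}{12}\big)d^2\le\frac43d^2$.
\end{proof}

\section{Basis Sampling: Proofs}\label{app:sample}
\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\mathcal U$ be the set of values of $R$. Suppose $Y\in\Od$ and $\|Y-I\|_2\le r$. Then $K=(Y-I)(Y+I)^{-1}$ is antisymmetric with $\|K\|_2\le r/(2-r)\le r$, so $Y\in\mathcal U$. By the volume bound in $\R^{d\times d}$, the group $\Od$ is covered by at most $(3/r)^{d^2}$ spectral-norm balls of radius $r$ with centers in $\Od$. These balls have equal Haar measure. Hence $\mathcal U$ has Haar measure at least $(r/3)^{d^2}$.

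Next, $R^{-1}dR=2G\,dK\,G^\top$ with $G=(I+K)^{-1}$. The map $Z\mapsto GZG^\top$ on antisymmetric matrices has determinant $(\det G)^{d-1}$. So on $\mathcal U$ the density $\rho$ is proportional to
\[
\det(I+K)^{d-1}=\det(I+K^\top K)^{(d-1)/2}\in[1,e^{d^3r^2/2}]\subset[1,e].
\]
This gives $\rho\le e(3/r)^{d^2}$.

Shifting $A$ or $B$ by a multiple of $I$ changes $F$ by a constant, so we may assume $\|A\|_2\|B\|_2\le\Lambda$. Since $\|R-I\|_2\le2\|K\|_2\le2dr$,
\[
|F(QR)-F(Q)|=|\tr(M(RBR^\top-B))|\le2d\Lambda\|R-I\|_2\le4d^2\Lambda r\le\xi/2.\qedhere
\]
\end{proof}

The following lemma shows that the relaxation time in Section~\ref{sec:results} has the optimal order.

\begin{lemma}\label{lem:lower}
Fix $b_1>\dots>b_d$ and a distribution $(\pi_{ij})$ on pairs. The infimum over $A$ of the spectral gap of $\sum_{i<j}\pi_{ij}\Pi_{ij}$ is at most $1/\binom d2$.
\end{lemma}

\begin{proof}
Let $A=t\diag(d,\dots,1)$ with $t\to\infty$. The maximizers of $F$ are the diagonal sign matrices. For antisymmetric $K$,
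\[
F(e^K)=F(I)-t\sum_{i<j}(j-i)(b_i-b_j)K_{ij}^2+O(t\|K\|_F^3).
\]
By Laplace's method, for all $i\ne j$ the variable $\sqrt t\,|Q_{ij}|$ converges in law to the modulus of a nondegenerate Gaussian. Choose a pair with $\pi_{ij}\le1/\binom d2$, and let $g=\min(1,\sqrt t\,|Q_{ij}|)$. Then $\Var g$ has a positive limit.

An update that avoids column $j$ does not change $g$. Consider an update $Q\to Q'$ of a pair $\{j,k\}$ with $k\neq i$, started from $\mu$. Both $Q$ and $Q'$ have law $\mu$, so $|\sin\theta|=|q_k^\top q'_j|=O_P(t^{-1/2})$. Hence $|Q'_{ij}|=|Q_{ij}\cos\theta\pm Q_{ik}\sin\theta|=|Q_{ij}|+O_P(1/t)$. As $g$ is bounded, $\|g-\Pi_{jk}g\|\to0$. The Dirichlet form of $g$ is therefore at most $\pi_{ij}\Var g+o(1)$.
\end{proof}

\section{Private PCA: Proofs}\label{app:dp}
\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $G$ be the projection onto the first $k$ eigenvectors of $A$, and let $N=Q^\top GQ$. Then $N_{ii}\in[0,1]$ and $\sum_iN_{ii}=k$. Since $X_{ij}N_{ij}=N_{jj}-N_{ii}$, identity \eqref{eq:ibp} gives $2\E[M_{ij}N_{ij}]=\E[N_{ii}-N_{jj}]/(b_i-b_j)$. Summing over $i<j$,
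\begin{equation}\label{eq:ward}
\sum_{i\le k}a_i=\E\tr(MN)=\E\sum_i(M_{ii}+v_i)N_{ii}.
\end{equation}
As $v$ is decreasing,
\[
\sum_iv_iN_{ii}\le\sum_{i\le k}v_i=\sum_{i\le k<j}\frac1{\beta(j-i)}\le\frac{k_*H}\beta .
\]
Let $Z=\max_{i<j}(M_{jj}-M_{ii})_+$. Because $\sum_{j>k}N_{jj}=\sum_{i\le k}(1-N_{ii})\le k_*$,
\[
\sum_iM_{ii}N_{ii}-\sum_{i\le k}M_{ii}=\sum_{j>k}N_{jj}M_{jj}-\sum_{i\le k}(1-N_{ii})M_{ii}\le k_*Z .
\]
With \eqref{eq:ward}, these bounds give $\E\Delta_k\le k_*(H/\beta+\E Z)$.

For $i<j$, exchanging columns $i$ and $j$ preserves Haar measure and adds $(b_i-b_j)(M_{jj}-M_{ii})$ to $F$. Hence $\mu(M_{jj}-M_{ii}\ge z)\le e^{-\beta z}$ for $z>0$. By a union bound,
\[
\E Z\le\int_0^\infty\min(1,d^2e^{-\beta z})\,dz=\frac{1+2\log d}\beta\le\frac{2H}\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Updating columns $i<j$ preserves $M_{ii}+M_{jj}$, so it leaves $\Delta_k$ unchanged unless $i\le k<j$. In that case, given the other columns, $\Delta_k=\text{const}-F/(b_i-b_j)$. By Lemma~\ref{lem:vm}(b),
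\[
\|\Delta_k-\Pi_{ij}\Delta_k\|^2\le\frac8{\beta^2(j-i)^2}.
\]
Lemma~\ref{lem:equal} gives $w_{ij}\le1+2k_*/(j-i)$, and at most $l$ of these pairs have $j-i=l$. By \eqref{eq:es},
\[
\Var\Delta_k\le\frac8{\beta^2}\sum_{l=1}^{d-1}\Big(\frac1l+\frac{2k_*}{l^2}\Big)\le\frac{8(H+4k_*)}{\beta^2}.\qedhere
\]
\end{proof}

\noindent{\bf Remark (lower bound)}: We recall the standard group privacy argument; compare \cite{CSS12,KT13}. It uses concentration of measure \cite[Chapter 5]{Mec19}: for $d\ge3$, a function on $\mathrm{SO}(d)$ that is $1$-Lipschitz in the Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-c_0dt^2}$, where $c_0>0$ is universal.

Let $k\le d/2$, and let $V\in\R^{d\times k}$ be a uniformly random orthonormal frame. For a fixed projection $P$ of rank $k$, the mean of $\|PV\|_F$ is at most $\sqrt{k/2}$. So $\|PV\|_F^2\ge3k/4$ has probability at most $e^{-ckd}$, for a universal $c>0$. Form a dataset from $m=\lfloor cd/(2\epsilon)\rfloor$ copies of each column of $V$, padded with zero vectors to any size $n\ge mk$. It differs from the all-zero dataset in $mk$ points. An $\epsilon$-differentially private algorithm therefore returns a $P$ with $\|PV\|_F^2\ge3k/4$ with probability at most $e^{\epsilon mk-ckd}\le e^{-ckd/2}$. Otherwise its error is at least $mk/4$. For large $d$, the expected error on some dataset is thus $\Omega(kd/\epsilon)$.

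\end{document}
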